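\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,pifont}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}

\title{A Sharp Threshold for Learning Nonstationary\\ Gaussian Processes from Random Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning the kernel of a Gaussian process from repeated measurements at fixed locations is limited by aliasing. For stationary processes, Poisson sampling removes this limit at every sampling density. For nonstationary processes it cannot, and we determine the density that is needed. Let $\Sigma$ be a compact set of frequency pairs that may be correlated, in any input dimension. We prove that learning harmonizable kernels with spectrum near $\Sigma$ from Poisson locations has a sharp threshold $D_*(\Sigma)$. Above it, the locations are almost surely alias-free, and a least-squares fit of regular Fourier features recovers the kernel from $J$ realizations with error $J^{-1/2+o(1)}$. Below it, no estimator converges at any polynomial rate. The threshold is also the critical density of the best deterministic designs in the sense of Landau. It equals the square root of the area of $\Sigma$ whenever this root is at least twice the largest cross-section of $\Sigma$, and the factor two is optimal. For slowly varying processes, the threshold lies far below the Nyquist rate.
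\end{abstract}

\section{Introduction}\label{sec:intro}
Nonstationary Gaussian processes (GPs) describe surfaces, signals, and spatial fields whose statistics change with location. Their kernel is rarely known in advance, and it is often learned from repeated measurements at one fixed set of locations. Repetition averages out noise, but it does nothing against aliasing: two kernels that agree on all pairs of locations generate the same data.

Spectral models make this limit explicit. \citet{jawaid} describe a harmonizable kernel by correlated weights on a regular frequency grid and learn the correlations from data. They motivate their finite cutoff by the Nyquist limit of equidistant samples. For stationary processes, however, \citet{shapiro} showed that the limit is a property of the equidistant design. Sampling at Poisson times is alias-free at every positive rate.

A nonstationary version of this result must have a threshold. If all frequencies in a band may be correlated, the kernel is as hard to recover as a sample path. In general, a spectrum of area $|\Sigma|$ gives the kernel $|\Sigma|$ degrees of freedom per unit area, and locations of density $D$ give $D^2$ kernel values per unit area. This suggests the threshold $\sqrt{|\Sigma|}$. The count alone does not settle the question, since $n^2$ kernel values depend on only $n$ locations, and for some spectra it gives the wrong answer. Random locations add a second difficulty: they leave arbitrarily large gaps, so the classical sampling inequality never holds for them.

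We show that the threshold exists, that it is sharp, and that random locations need no higher density than the best stable design. The paper makes three contributions:
\begin{itemize}
\item We prove that the minimax exponent of kernel learning from Poisson locations jumps from $0$ to $1/2$ at a critical density $D_*(\Sigma)$ (Theorem~\ref{thm:learning}).
\item We extend alias-free sampling to harmonizable processes. One draw of the locations works for all compact spectra below the threshold, and unbounded spectra are covered at twice the density (Theorem~\ref{thm:alias}).
\item We determine $D_*(\Sigma)$ within a factor of two for every compact spectrum, and exactly for every thin one (Theorem~\ref{thm:density}).
\end{itemize}

\section{Background}\label{sec:background}
We measure frequencies in cycles and write $\e(u)=\exp(2\pi\mathrm{i}u)$. A zero-mean GP on $\R^d$ is harmonizable \citep{loeve} if its kernel has the form
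\begin{align}\label{eq:harmonizable}
k(x,x')=\iint \e(\omega\cdot x-\omega'\cdot x')\,\mu(\mathrm{d}\omega,\mathrm{d}\omega')
\end{align}
with a finite complex measure $\mu$. The \emph{spectrum} of $k$ is the support of $\mu$. The same convention, with $\mu$ a distribution, defines the spectrum of any bounded function $F$ of $z=(x,x')$. We write $\PW(\Sigma)$ for the space of functions~\eqref{eq:harmonizable} whose spectral density $s(\omega,\omega')$ is square-integrable and vanishes outside $\Sigma$.

A \emph{pattern} is a nonempty compact set $\Sigma\subset\R^d\times\R^d$ such that $(\omega,\omega')\in\Sigma$ implies $\{\omega,\omega'\}^2\subset\Sigma$. By Hermitian symmetry and the Cauchy--Schwarz inequality, the spectrum of a nonzero band-limited harmonizable kernel is a pattern. We call the Lebesgue measure $|\Sigma|$ the \emph{area}, and we define the \emph{width} and the neighborhoods of $\Sigma$ by
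\begin{align}
w(\Sigma)=\sup_{\omega}\bigl|\{\omega':(\omega,\omega')\in\Sigma\}\bigr|,\qquad \Sigma_\delta=\Sigma+[-\delta,\delta]^{2d}.
\end{align}
Thus the width is the largest volume of frequencies that may be correlated with a single frequency.

\begin{table}[!htbp]
\centering
\caption{Results on recovering a covariance from few measurements. The columns indicate whether a result covers nonstationary covariances, needs fewer measurements than recovery of the sample paths, uses point samples, and allows Poisson locations.}
\label{tab:comparison}
\small
\begin{tabular}{@{}lcccc@{}}
\toprule
Result & Nonstationary & Below path rate & Point samples & Poisson locations\\
\midrule
Nyquist sampling & \cmark & \xmark & \cmark & \xmark\\
\citet{shapiro} & \xmark & \cmark & \cmark & \cmark\\
\citet{romero} & \xmark & \cmark & \cmark & \xmark\\
\citet{dasarathy} & \cmark & \cmark & \xmark & --\\
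This work & \cmark & \cmark & \cmark & \cmark\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sampling of Functions}
A set $\Lambda\subset\R^d$ is \emph{separated} if the distances between its points are bounded below. Its lower density is
\begin{align}
D^-(\Lambda)=\liminf_{T\to\infty}\ \min_{u\in\R^d}\ \frac{\#(\Lambda\cap(u+Q))}{T^d},\qquad Q=[-T/2,T/2)^d.
\end{align}
\citet{landau} proved that stable recovery of functions with spectrum in $A\subset\R^d$ requires $D^-(\Lambda)\geq|A|$. \citet{olevskii} constructed sets that are stable for all compact spectra of measure below their density, and \citet{bertolini} obtained universal uniqueness for unbounded spectra. Poisson locations are almost surely not stable \citep{bass}. These results concern the sample paths. They do not apply to the kernel, because the set on which the kernel is observed must have the form $\Lambda\times\Lambda$.

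\subsection{Related Work}
Alias-free sampling of stationary processes was developed further by \citet{beutler} and \citet{masry}. \citet{romero} derive compression limits for Toeplitz covariances, and \citet{cohen} treat cyclostationary signals. \citet{dasarathy} recover sparse covariance matrices from a square-root number of measurements, up to a logarithm, but their measurements are designed linear combinations. If every realization is observed at fresh random locations, aliasing disappears \citep{yao}; our locations are shared by all realizations. Table~\ref{tab:comparison} summarizes the comparison.

The closest earlier work on support geometry is that of \citet{pfander} on the identification of stochastic operators. They found that a parameter count is not sufficient, and their two defective patterns correspond to the two width obstructions in Theorem~\ref{thm:density}. A threshold of similar shape, an edge count combined with a degree condition, was conjectured for graph rigidity by \citet{krivelevich}.

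Our proofs borrow several ideas. The balance condition in Appendix~\ref{app:density} is a semistability condition of the kind used by \citet{crawley}, and the dimension count behind it imitates Shearer's inequality \citep{chung}. The folded Wronskian argument is due to \citet{guruswami}. \citet{brakensiek} used it to replace the random factors of a tensor code by explicit ones, and Lemma~\ref{lem:transfer} adapts that idea to point samples. Playing an arithmetic lower bound for a determinant against an analytic upper bound is familiar from \citet{laurent} and \citet{lueck}. The extension to unbounded spectra is a von Neumann dimension argument.

\section{Random Sampling of Harmonizable Kernels}\label{sec:results}
We first define and evaluate the critical density of deterministic designs. We then show that the same number governs Poisson locations.

\subsection{Critical Density}
A pair $(\Lambda,\Lambda')$ of separated sets is \emph{stable for} $\Sigma$ if there is a constant $C$ with
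\begin{align}\label{eq:stable}
\lVert F\rVert_2^2\leq C\sum_{z\in\Lambda\times\Lambda'}|F(z)|^2\qquad\text{for all }F\in\PW(\Sigma).
\end{align}
The \emph{critical density} of a compact set $\Sigma$ is
\begin{align}
D_*(\Sigma)=\inf\bigl\{D^-(\Lambda):(\Lambda,\Lambda)\text{ is stable for }\Sigma_\delta\text{ for some }\delta>0\bigr\}.
\end{align}
The neighborhood makes the definition meaningful for spectra of zero area, such as those of stationary kernels.

This density also has a finite-dimensional meaning. For a period $T$, let
\begin{align}
\cP_T(\Sigma)=\operatorname{span}\bigl\{\e(\omega\cdot x-\omega'\cdot x'):(\omega,\omega')\in\Sigma\cap T^{-1}\Z^{2d}\bigr\}.
\end{align}
The positive semi-definite members of this space are the regular Fourier feature kernels of \citet{jawaid} with spacing $1/T$ and spectral matrix supported in $\Sigma$. A finite set $X$ \emph{identifies} $\cP_T(\Sigma)$ if no nonzero member vanishes on $X\times X$. Let $n_T(\Sigma)$ be the smallest size of such a set. The following lemma connects the two notions, and the theorem evaluates them. The proofs are in Appendices~\ref{app:periodic} and~\ref{app:density}.

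\begin{lemma}\label{lem:finite}
Let $\Sigma\subset\R^{2d}$ be compact.
\begin{enumerate}
\item[(i)] If $D>D_*(\Sigma)$, there is $\delta>0$ such that $n_T(\Sigma_\delta)\leq DT^d$ for all large $T$.
\item[(ii)] If $D<D_*(\Sigma)$, then $n_T(\Sigma_\delta)>DT^d$ for all $\delta>0$ and $T\geq2/\delta$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:density}
Let $\Sigma$ be compact and symmetric under $(\omega,\omega')\mapsto(\omega',\omega)$.
\begin{enumerate}
\item[(i)] \emph{Square-root law.} We have
\begin{align*}
\max\bigl\{\sqrt{|\Sigma|},\,w(\Sigma)\bigr\}\leq D_*(\Sigma)\leq\max\bigl\{\sqrt{|\Sigma|},\,2w(\Sigma)\bigr\}.
\end{align*}
In particular, $D_*(\Sigma)=\sqrt{|\Sigma|}$ if $\Sigma$ is \emph{thin}, that is, if $|\Sigma|\geq4w(\Sigma)^2$.
\item[(ii)] \emph{Two bands.} If $\Sigma$ contains $A_1\times A_1$ and $A_2\times A_2$ for disjoint compact sets $A_1,A_2$, then $D_*(\Sigma)\geq|A_1|+|A_2|$.
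\end{enumerate}
\end{theorem}

\paragraph{Optimality of the Constants}
Take three diagonal blocks $A_i\times A_i$ with $|A_i|=w$ and a fourth, slightly smaller one, on disjoint bands. The area is just below $4w^2$, while part~(ii) gives $D_*=2w>\sqrt{|\Sigma|}$. Hence neither the factor $2$ nor the thinness constant $4$ can be lowered.

\subsection{Alias-Free Sampling}
From here on, $\Lambda$ is a Poisson point process of intensity $D$ on $\R^d$. The next theorem is proved in Appendix~\ref{app:random}.

\begin{theorem}\label{thm:alias}
~
\begin{enumerate}
\item[(i)] \emph{Compact spectra.} Almost surely, the following holds for all compact $\Sigma$ with $D_*(\Sigma)<D$ simultaneously. Two harmonizable kernels with spectrum in $\Sigma$ that agree on $\Lambda\times\Lambda$ are equal.
\item[(ii)] \emph{Unbounded spectra.} Let $\Sigma$ be a fixed symmetric Borel set with $\max\{\sqrt{|\Sigma|},2w(\Sigma)\}<D/2$. Almost surely, two kernels in $\PW(\Sigma)$ that agree on $\Lambda\times\Lambda$ are equal.
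\end{enumerate}
\end{theorem}

\paragraph{Unknown Spectra}
Area and width are subadditive under unions. By Theorem~\ref{thm:density} and part~(i), a single draw of $\Lambda$ therefore distinguishes any two band-limited harmonizable kernels whose spectra have area below $D^2/2$ and width below $D/4$. Neither the spectra nor a cutoff frequency need to be known.

\subsection{Kernel Learning}
We observe $J$ independent noisy realizations at the same locations,
\begin{align}
Y_j(x)=Z_j(x)+\sigma E_j(x),\qquad x\in\Lambda,\quad j=1,\ldots,J.
\end{align}
Here $Z_j$ is a circular complex GP with kernel $k$, $E_j$ is independent standard circular white noise, and $\sigma>0$ is known. Real-valued processes are treated in Remark~\ref{rem:real}. Let $\mathcal{K}_\delta$ be the class of harmonizable kernels with spectrum in $\Sigma_\delta$ and $k(x,x)\leq1$ for all $x$. Given the locations, the minimax risk on $\cX=[-1,1]^d$ is
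\begin{align}
\cR_J=\inf_{\hat k}\ \sup_{k\in\mathcal{K}_\delta}\ \E\Bigl[\,\sup_{\cX\times\cX}|\hat k-k|\ \Big|\ \Lambda\Bigr].
\end{align}
Any other cube can be treated by translating and rescaling.

Our estimator uses the following window. For $\eta>0$, put
\begin{align}\label{eq:window}
g_T(z)=\prod_{i=1}^{2d}\left(\frac{\sin(2\pi\eta z_i/q)}{2\pi\eta z_i/q}\right)^{q},\qquad q=\lfloor\eta T\rfloor.
\end{align}
Take $\eta=\delta$, $T=\delta^{-1}\log J$, and $X=\Lambda\cap Q$. Let $\widehat K(x,x')=J^{-1}\sum_jY_j(x)\overline{Y_j(x')}-\sigma^2\mathbf{1}_{x=x'}$ and set
\begin{align}\label{eq:estimator}
\widehat H\in\operatorname*{arg\,min}_{H\in\cP_T(\Sigma_{2\delta})}\ \sum_{z\in X\times X}\bigl|H(z)-g_T(z)\widehat K(z)\bigr|^2,\qquad \hat k=\widehat H/g_T\quad\text{on }\cX\times\cX.
\end{align}
This is a linear least-squares fit of regular Fourier features to $\mathcal{O}(\log^dJ)$ locations. In the following theorem, proved in Appendix~\ref{app:risk}, $o(1)$ refers to $J\to\infty$ and holds in probability over $\Lambda$.

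\begin{theorem}\label{thm:learning}
Let $\Sigma$ be a pattern.
\begin{enumerate}
\item[(i)] \emph{Above the threshold.} If $D>D_*(\Sigma)$ and $\delta>0$ is sufficiently small, then $\cR_J=J^{-1/2+o(1)}$. Moreover, uniformly over all harmonizable kernels with $k(x,x)\leq1$, the estimator~\eqref{eq:estimator} satisfies
\begin{align*}
\E\Bigl[\,\sup_{\cX\times\cX}|\hat k-k|\ \Big|\ \Lambda\Bigr]\leq J^{o(1)}\Bigl(\underbrace{J^{-1/2}}_{\mathrm{estimation}}+\underbrace{|\mu|(\R^{2d}\setminus\Sigma_\delta)}_{\mathrm{truncation}}\Bigr).
\end{align*}
\item[(ii)] \emph{Below the threshold.} If $D<D_*(\Sigma)$, then $\cR_J=J^{-o(1)}$ for every $\delta>0$.
\end{enumerate}
\end{theorem}

Part~(ii) applies to estimators that use all of the infinitely many locations. If a positive semi-definite estimate is required, $\hat k$ can be replaced by a nearly closest member of $\mathcal{K}_\delta$ in the uniform norm, which does not change the rate.

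\paragraph{Assumptions and Limitations}
The results require independent realizations, whereas \citet{jawaid} fit a single one. The locations do not depend on $\Sigma$, but the estimator does. All statements are asymptotic, and their constants depend on the pattern, the dimension, and the gap between $D$ and $D_*(\Sigma)$. The threshold is sharp for every pattern, but for patterns that are not thin its value is in general known only within a factor of two. Below the threshold we exclude polynomial rates, and we do not prove that exact aliases exist. We also do not know whether the doubled density in Theorem~\ref{thm:alias}(ii) is necessary.

\section{Examples}\label{sec:examples}
We evaluate the threshold in closed form for three families of kernels. Table~\ref{tab:examples} compares it with the Landau rate for recovering the sample paths.

\paragraph{Extreme Cases}
A band-limited stationary kernel has zero area and zero width, so $D_*=0$, in agreement with \citet{shapiro}. For a full block $\Sigma=A\times A$, the number $n_T(\Sigma_\delta)$ equals the number of grid frequencies in the $\delta$-neighborhood of $A$. Lemma~\ref{lem:finite} then gives $D_*=|A|$, which is the Landau rate.

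\paragraph{Locally Stationary Kernels}
Suppose that the frequencies lie in $[-\Omega/2,\Omega/2]^d$ and are correlated only if $\lVert\omega-\omega'\rVert_\infty\leq B/2$. This covers band-limited kernels that vary slowly with the midpoint $(x+x')/2$, including band-limited versions of those of \citet{silverman}. The area is $(\Omega B-B^2/4)^d$ and the width is $B^d$, so the pattern is thin for $\Omega\geq5B$. For $\Omega=1000B$, the threshold is about $3.2\%$ of the Nyquist density in one dimension and $0.1\%$ in two.

\paragraph{Harmonizable Mixture Kernels}
Following \citet{shen}, consider $k_0(x,x')\sum_{i,j=1}^MB_{ij}\,\e(\beta_i\cdot x-\beta_j\cdot x')$. Suppose that $k_0$ has spectrum in $A\times A$ and that the bands $A+\beta_i$ are disjoint. The pattern consists of one block for each of the $\lVert\boldsymbol B\rVert_0$ nonzero entries of $\boldsymbol B$. It is thin if no row of $\boldsymbol B$ has more than $\frac12\lVert\boldsymbol B\rVert_0^{1/2}$ nonzero entries. The threshold refers to all kernels with this pattern, without a parametric assumption.

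\begin{table}[!htbp]
\centering
\caption{Sampling densities for recovering the paths and for learning the kernel.}
\label{tab:examples}
\small
\begin{tabular}{@{}lcc@{}}
\toprule
Pattern & Paths & Kernel ($D_*$)\\
\midrule
Stationary & $\Omega^d$ & $0$\\
Locally stationary, $\Omega\geq5B$ & $\Omega^d$ & $(\Omega B-B^2/4)^{d/2}$\\
$M\geq2$ uncorrelated bands & $M|A|$ & $\max\{2,\sqrt M\}\,|A|$\\
Thin mixture & $M|A|$ & $\lVert\boldsymbol B\rVert_0^{1/2}\,|A|$\\
Full block & $|A|$ & $|A|$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We determined the density of random locations at which a band-limited harmonizable kernel becomes learnable at a polynomial rate. It is governed by the set of correlated frequency pairs, and for thin spectra it is the square root of the area of that set. The cutoff frequency does not enter. Above the threshold, regular Fourier features attain the optimal exponent by linear least squares, even when their grid extends far beyond the Nyquist frequency of the average spacing.

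Three questions remain open: the exact critical density of wide patterns, the existence of exact aliases below the threshold, and the sharp threshold for unbounded spectra.

\begin{thebibliography}{99}\small
\bibitem[Bass and Gr\"ochenig(2010)]{bass} R.~F. Bass and K.~Gr\"ochenig. Random sampling of bandlimited functions. \emph{Israel J. Math.}, 177, 2010.
\bibitem[Bertolini et~al.(2026)]{bertolini} S.~Bertolini, E.~Florit-Simon, L.~Liehr, and M.~A. Taylor. Universal completeness of exponentials. arXiv:2609.20805, 2026.
\bibitem[Beutler(1970)]{beutler} F.~J. Beutler. Alias-free randomly timed sampling of stochastic processes. \emph{IEEE Trans. Inf. Theory}, 16, 1970.
\bibitem[Brakensiek et~al.(2025)]{brakensiek} J.~Brakensiek, Y.~Chen, M.~Dhar, and Z.~Zhang. From random to explicit via subspace designs with applications to local properties and matroids. arXiv:2510.13777, 2025.
\bibitem[Chung et~al.(1986)]{chung} F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A}, 43, 1986.
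\bibitem[Cohen and Eldar(2017)]{cohen} D.~Cohen and Y.~C. Eldar. Sub-Nyquist cyclostationary detection for cognitive radio. \emph{IEEE Trans. Signal Process.}, 65, 2017.
\bibitem[Crawley-Boevey(1996)]{crawley} W.~Crawley-Boevey. On homomorphisms from a fixed representation to a general representation of a quiver. \emph{Trans. Amer. Math. Soc.}, 348, 1996.
\bibitem[Dasarathy et~al.(2015)]{dasarathy} G.~Dasarathy, P.~Shah, B.~N. Bhaskar, and R.~D. Nowak. Sketching sparse matrices, covariances, and graphs via tensor products. \emph{IEEE Trans. Inf. Theory}, 61, 2015.
\bibitem[Guruswami and Kopparty(2016)]{guruswami} V.~Guruswami and S.~Kopparty. Explicit subspace designs. \emph{Combinatorica}, 36, 2016.
\bibitem[Jawaid et~al.(2026)]{jawaid} A.~Jawaid, A.~Karatas, and J.~Seewig. Regular Fourier features for nonstationary Gaussian processes. \emph{Trans. Mach. Learn. Res.}, 2026. arXiv:2602.23006.
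\bibitem[Krivelevich et~al.(2024)]{krivelevich} M.~Krivelevich, A.~Lew, and P.~Michaeli. Minimum degree conditions for graph rigidity. arXiv:2412.14364, 2024.
\bibitem[Landau(1967)]{landau} H.~J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.}, 117, 1967.
\bibitem[Laurent(1994)]{laurent} M.~Laurent. Linear forms in two logarithms and interpolation determinants. \emph{Acta Arith.}, 66, 1994.
\bibitem[Lo\`eve(1978)]{loeve} M.~Lo\`eve. \emph{Probability Theory II}. Springer, 4th edition, 1978.
\bibitem[L\"uck(1994)]{lueck} W.~L\"uck. Approximating $L^2$-invariants by their finite-dimensional analogues. \emph{Geom. Funct. Anal.}, 4, 1994.
\bibitem[Masry(1978)]{masry} E.~Masry. Poisson sampling and spectral estimation of continuous-time processes. \emph{IEEE Trans. Inf. Theory}, 24, 1978.
\bibitem[Olevskii and Ulanovskii(2008)]{olevskii} A.~Olevskii and A.~Ulanovskii. Universal sampling and interpolation of band-limited signals. \emph{Geom. Funct. Anal.}, 18, 2008.
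\bibitem[Pfander and Zheltov(2014)]{pfander} G.~E. Pfander and P.~Zheltov. Sampling of stochastic operators. \emph{IEEE Trans. Inf. Theory}, 60, 2014.
\bibitem[Romero et~al.(2015)]{romero} D.~Romero, R.~L\'opez-Valcarce, and G.~Leus. Compression limits for random vectors with linearly parameterized second-order statistics. \emph{IEEE Trans. Inf. Theory}, 61, 2015.
\bibitem[Shapiro and Silverman(1960)]{shapiro} H.~S. Shapiro and R.~A. Silverman. Alias-free sampling of random noise. \emph{J. Soc. Indust. Appl. Math.}, 8, 1960.
\bibitem[Shen et~al.(2019)]{shen} Z.~Shen, M.~Heinonen, and S.~Kaski. Harmonizable mixture kernels with variational Fourier features. In \emph{AISTATS}, 2019.
\bibitem[Silverman(1957)]{silverman} R.~A. Silverman. Locally stationary random processes. \emph{IRE Trans. Inf. Theory}, 3, 1957.
\bibitem[Ton et~al.(2018)]{ton} J.-F. Ton, S.~Flaxman, D.~Sejdinovic, and S.~Bhatt. Spatial mapping with Gaussian processes and nonstationary Fourier features. \emph{Spat. Stat.}, 28, 2018.
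\bibitem[Yao et~al.(2005)]{yao} F.~Yao, H.-G. M\"uller, and J.-L. Wang. Functional data analysis for sparse longitudinal data. \emph{J. Amer. Statist. Assoc.}, 100, 2005.
\end{thebibliography}

\clearpage
\appendix

\section{Periodic Models and Stable Designs}\label{app:periodic}
In all appendices, constants $C$ and $c$ are positive and independent of $T$ and $J$. Distances between locations or frequencies are measured in the maximum norm. We use Bernstein's inequality in the following form: if $F$ is bounded with spectrum in a fixed compact set, its $p$th derivative along a vector $u$ is at most $(C\lVert u\rVert_\infty)^p\lVert F\rVert_\infty$ in modulus.

The first lemma is the usual reduction for periodic designs.

\begin{lemma}\label{lem:fiber}
Let $\mathcal L,\mathcal L'\subset\R^d$ be rectangular lattices, and let $\Theta\subset\R^{2d}$ be the fundamental box of the dual of $\mathcal L\times\mathcal L'$ with lower corner $0$. Let $G$ be a finite subset of this dual, and let $X,X'$ be finite. If no nonzero trigonometric polynomial with spectrum in $G$ vanishes on $X\times X'$, then $(X+\mathcal L,X'+\mathcal L')$ is stable for $G+\Theta$.
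\end{lemma}

\begin{proof}
We may assume that the points of $X$ and of $X'$ are distinct modulo their lattices. Let $F\in\PW(G+\Theta)$ have spectral density $s$. For $\vartheta=(\theta,\theta')\in\Theta$, let $H_\vartheta$ be the trigonometric polynomial with coefficients $s(\gamma+\vartheta)$, $\gamma\in G$. Then $F(z)=\int_\Theta\e(\theta\cdot x-\theta'\cdot x')H_\vartheta(z)\,\mathrm{d}\vartheta$. Since $H_\vartheta$ is periodic, Parseval's identity gives
\begin{align*}
\sum_{\ell\in\mathcal L\times\mathcal L'}|F(z+\ell)|^2=|\Theta|\int_\Theta|H_\vartheta(z)|^2\,\mathrm{d}\vartheta.
\end{align*}
By injectivity in finite dimensions, $\sum_{z\in X\times X'}|H_\vartheta(z)|^2\geq c\sum_{\gamma\in G}|s(\gamma+\vartheta)|^2$. Integrating over $\Theta$ proves~\eqref{eq:stable}.
\end{proof}

Next, fix a compact $\Sigma$, a number $\eta>0$, a period $T\geq1$, and a finite set $X$. Let $N=\dim\cP_T(\Sigma_\eta)\leq CT^{2d}$. Let $\alpha(z)\in\C^N$ be the row vector of the exponentials spanning this space, so that the function with coefficient vector $v$ is $\alpha(z)v$. Among the members of $\cP_T(\Sigma_\eta)$ that vanish on $X\times X$, choose a basis $H_1,\ldots,H_r$ with orthonormal coefficient vectors, and put
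\begin{align}\label{eq:rho}
\rho(z)=\frac1N\sum_{i=1}^r|H_i(z)|^2=\frac1N\operatorname{dist}_2\bigl(\alpha(z),\operatorname{span}\{\alpha(\zeta):\zeta\in X\times X\}\bigr)^2.
\end{align}
Then $0\leq\rho\leq1$, and the mean of $\rho$ over $Q\times Q$ is $r/N$. The next observation, that one alias produces many, is used throughout.

\begin{lemma}\label{lem:many}
There is $c_0=c_0(\Sigma,\eta)>0$ such that $r\geq c_0N$ whenever $X$ does not identify $\cP_T(\Sigma)$.
\end{lemma}

\begin{proof}
Let $H\in\cP_T(\Sigma)$ be nonzero and vanish on $X\times X$. Multiplication by $H$ is injective on $\cP_T([0,\eta]^{2d})$. The products lie in $\cP_T(\Sigma_\eta)$ and vanish on $X\times X$. Hence $r\geq(\eta T)^{2d}$.
\end{proof}

This allows us to merge designs that are stable only when paired with each other into one design that is paired with itself.

\begin{lemma}\label{lem:glue}
Suppose that for every $M$ there are separated sets $\Lambda_1,\ldots,\Lambda_M$ of lower density at most $D$ such that $(\Lambda_a,\Lambda_b)$ is stable for $\Sigma_{2\eta}$ whenever $a\neq b$. Then $n_T(\Sigma)\leq DT^d$ for all large $T$.
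\end{lemma}

\begin{proof}
Fix $M>2/c_0$ and cut $Q$ into $M$ congruent half-open slabs $Q_a$. Some translate of $\Lambda_a$ has at most $D|Q_a|$ points in $Q_a$, since otherwise a tiling by copies of $Q_a$ would give $D^-(\Lambda_a)>D$. Replace $\Lambda_a$ by this translate, which changes neither the stability constants nor the separation. The set $X=\bigcup_a(\Lambda_a\cap Q_a)$ has at most $DT^d$ points.

Let $g$ be a Schwartz function with $g(0)=1$ and spectrum in $[-\eta,\eta]^{2d}$. Let $z\in Q_a\times Q_b$ with $a\neq b$. The function $F_i=H_i\,g(\cdot-z)$ lies in $\PW(\Sigma_{2\eta})$, and $|H_i(z)|^2\leq|\Sigma_{2\eta}|\lVert F_i\rVert_2^2$. Applying~\eqref{eq:stable} and summing over $i$ gives
\begin{align*}
\rho(z)\leq C\sum_{\zeta\in\Lambda_a\times\Lambda_b}\rho(\zeta)|g(\zeta-z)|^2\leq C\sum_{\zeta\in(\Lambda_a\times\Lambda_b)\setminus(Q_a\times Q_b)}|g(\zeta-z)|^2.
\end{align*}
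The last sum tends to zero uniformly over all $z$ at distance at least $\sqrt T$ from the boundary of $Q_a\times Q_b$. The remaining points, including the blocks $Q_a\times Q_a$, fill a fraction $1/M+o(1)$ of $Q\times Q$. Thus $r/N<c_0$ for large $T$, and $X$ identifies $\cP_T(\Sigma)$ by Lemma~\ref{lem:many}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
\emph{(i)} There are $\delta>0$ and a separated set $\Lambda_0$ of lower density at most $D$ such that $(\Lambda_0,\Lambda_0)$ is stable for $\Sigma_{3\delta}$. Apply Lemma~\ref{lem:glue} to $\Sigma_\delta$, with $\eta=\delta$ and all sets equal to $\Lambda_0$.

\emph{(ii)} Let $X$ identify $\cP_T(\Sigma_\delta)$. For $T\geq2/\delta$, the cells $\gamma+[0,1/T)^{2d}$ with $\gamma\in\Sigma_\delta\cap T^{-1}\Z^{2d}$ cover $\Sigma_{\delta/2}$. By Lemma~\ref{lem:fiber}, the set $X+T\Z^d$ paired with itself is stable for $\Sigma_{\delta/2}$. Hence $\#X\geq D_*(\Sigma)T^d>DT^d$.
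\end{proof}

\section{Evaluation of the Critical Density}\label{app:density}
We begin with a problem in linear algebra. Let $\mathcal A$ be a set of size $n$, let $\mathcal E\subset\mathcal A\times\mathcal A$ be symmetric, and write $\mathcal E_a=\{b:(a,b)\in\mathcal E\}$ and $\nu_a=\#\mathcal E_a$. Assume that, for a positive integer $m$,
\begin{align}\label{eq:graph}
\sum_a\nu_a\leq m^2,\qquad\max_a\nu_a\leq m/2.
\end{align}
A complex matrix has \emph{level} $t$ if its columns are indexed by $\mathcal A\times[t]$, where $[t]=\{0,\ldots,t-1\}$. At any level, $V_a$ denotes the space of vectors supported on $\mathcal E_a\times[t]$. A matrix $B$ is \emph{balanced} if every subspace $Y$ of its target space satisfies
\begin{align}\label{eq:balanced}
\sum_a\dim(V_a\cap B^{-1}Y)\leq m\dim Y,
\end{align}
where $B^{-1}Y$ is the preimage. A pair $(A,B)$, possibly of different levels, is \emph{injective} if $ASB^\dag\neq0$ for every nonzero $S$ whose $(a,b)$ block vanishes for all $(a,b)\notin\mathcal E$. Since $\mathcal E$ is symmetric, the order of the pair is irrelevant.

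\begin{lemma}\label{lem:generic}
Under~\eqref{eq:graph}, there is a balanced matrix $R$ of level $1$ with $m$ rows.
\end{lemma}

\begin{proof}
For $R\in\C^{m\times n}$ and a subspace $Y\subset\C^m$, put $y=\dim Y$ and $u_a=\dim(V_a\cap R^{-1}Y)$. We first show that, for generic $R$, every $Y$ satisfies
\begin{align}\label{eq:codim}
\sum_ac_a\leq\frac m2\,y(m-y),\qquad c_a\coloneqq u_a(m-y-\nu_a+u_a).
\end{align}
Fix one of the finitely many profiles $(y,(u_a))$ that occur for some $R$ and $Y$. Let $\mathcal Z$ be the variety of $(m-y)\times n$ matrices whose columns in $\mathcal E_a$ have rank at most $\nu_a-u_a$ for every $a$. For a single $a$, this determinantal condition has codimension $c_a$.

On a component of $\mathcal Z$ of largest dimension, choose a set $I$ of $\dim\mathcal Z$ algebraically independent matrix entries. The members of $I$ in the columns $\mathcal E_a$ remain independent on the determinantal variety for $a$. Therefore at least $c_a$ entries of these columns lie outside $I$. Each column belongs to at most $m/2$ of the sets $\mathcal E_a$, so
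\begin{align*}
\sum_ac_a\leq\frac m2\operatorname{codim}\mathcal Z.
\end{align*}
If $(R,Y)$ has the fixed profile, then $R$ followed by the quotient map to $\C^m/Y$ lies in $\mathcal Z$. The subspaces $Y$ form a Grassmannian of dimension $y(m-y)$. Hence these pairs lie in a variety of dimension $y(m-y)+mn-\operatorname{codim}\mathcal Z$. If~\eqref{eq:codim} fails, this dimension is below $mn$, and a generic $R$ occurs in no such pair. This proves~\eqref{eq:codim}.

Next, for $0\leq u\leq\nu\leq m/2$,
\begin{align*}
u(m-y-\nu+u)\geq\frac m2\,u-\frac{y^2}{2m}\,\nu.
\end{align*}
Indeed, the difference of the two sides is affine in $\nu$. It equals $u(m-y)^2/(2m)$ at $\nu=u$ and $(u-y/2)^2$ at $\nu=m/2$. Summing over $a$ and using~\eqref{eq:graph} and~\eqref{eq:codim} gives $\sum_au_a\leq y(m-y)+y^2=my$.
\end{proof}

The rows of $R$ are arbitrary linear measurements, and we must replace them by point samples. Let $A_t$ be the Vandermonde matrix of level $t$ with entries
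\begin{align}\label{eq:vandermonde}
[A_t]_{j,(a,\tau)}=\gamma_{a,\tau}^{\,j},\qquad\gamma_{a,\tau}=\gamma_{a,0}\,\beta^\tau,\qquad0\leq j<(m+1)t.
\end{align}
We assume that the $nt$ nodes $\gamma_{a,\tau}$ are distinct and nonzero, and that $\beta\neq0$ is not a root of unity.

\begin{lemma}\label{lem:transfer}
Assume~\eqref{eq:graph}.
\begin{enumerate}
\item[(i)] If $B$ is balanced and has $p$ rows, then $(A_t,B)$ is injective for all $t>pn$.
\item[(ii)] The matrix $A_t$ is balanced for all $t>mn$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)} Suppose $A_tSB^\dag=0$, where $S$ has the prescribed block support. Let $r\leq p$ be the rank of $SB^\dag$, and let $r_a$ be the rank of its rows in $\{a\}\times[t]$. Let $Y$ be the column space of $BS^\dag$. The columns of $S^\dag$ indexed by $\{a\}\times[t]$ lie in $V_a\cap B^{-1}Y$. Hence~\eqref{eq:balanced} gives
\begin{align}\label{eq:ranks}
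\sum_ar_a\leq mr,
\end{align}
and it gives $S=0$ if $r=0$. Assume $r\geq1$.

For $v\in\ker A_t$, define a polynomial $P_v$ by
\begin{align*}
\sum_{a,\tau}\frac{v_{a,\tau}}{\zeta-\gamma_{a,\tau}}=\frac{P_v(\zeta)}{\prod_{a,\tau}(\zeta-\gamma_{a,\tau})}.
\end{align*}
The left side is $\mathcal O(|\zeta|^{-(m+1)t-1})$ at infinity, so $\deg P_v<(n-m-1)t$. Moreover, $P_v(\gamma_{a,\tau})=0$ exactly when $v_{a,\tau}=0$. The column space of $SB^\dag$ thus corresponds to an $r$-dimensional space of such polynomials; in particular, $n>m+1$. For a basis $P_0,\ldots,P_{r-1}$, consider the folded Wronskian
\begin{align*}
W(\zeta)=\det\bigl(P_i(\beta^j\zeta)\bigr)_{0\leq i,j<r}.
\end{align*}
A change of basis multiplies $W$ by a nonzero constant. For a monic basis with distinct degrees, the leading coefficient is a Vandermonde determinant in the distinct numbers $\beta^{\deg P_i}$. Hence $W\neq0$, and $\deg W\leq r(n-m-1)t$.

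For each $a$, some basis has $r-r_a$ members that vanish at all $\gamma_{a,\tau}$. So $W$ has a zero of order at least $r-r_a$ at each $\gamma_{a,\tau}$ with $\tau\leq t-r$. Counting zeros and using~\eqref{eq:ranks} gives
\begin{align*}
(t-r+1)\,r(n-m)\leq r(n-m-1)t.
\end{align*}
This means $t\leq(r-1)(n-m)$, which contradicts $t>pn$.

\emph{(ii)} By part~(i) and Lemma~\ref{lem:generic}, the pair $(A_t,R)$ is injective. Given $Y$, consider all matrices $S$ whose column $a$ lies in $V_a\cap A_t^{-1}Y$ for every $a$. They have the prescribed block support, and they form a space whose dimension is the left side of~\eqref{eq:balanced}. The map $S\mapsto A_tSR^\dag$ embeds this space into the space of matrices with $m$ columns in $Y$, which has dimension $m\dim Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
\emph{Upper bound.} Let $D>\max\{\sqrt{|\Sigma|},2w(\Sigma)\}$. As $\delta\to0$, we have $|\Sigma_\delta|\to|\Sigma|$ and $w(\Sigma_\delta)\to w(\Sigma)$. For the second limit, note that if $\delta_i\to0$ and $\omega_i\to\omega$, then by compactness the section of $\Sigma_{\delta_i}$ at $\omega_i$ eventually lies in any given neighborhood of the section of $\Sigma$ at $\omega$.

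For large $h$, let $\mathcal E$ consist of the pairs $(a,b)\in\Z^d\times\Z^d$ whose cell $h^{-1}((a,b)+[0,1)^{2d})$ meets $\Sigma_{3/h}$, and let $\mathcal A$ be its projection. These cells lie in $\Sigma_{4/h}$, so $\#\mathcal E\leq h^{2d}|\Sigma_{4/h}|$ and $\nu_a\leq h^dw(\Sigma_{4/h})$. We fix $h$ so large that~\eqref{eq:graph} holds with $m=\lfloor Dh^d\rfloor-1$.

Choose $\xi\in\R^d$ such that $1,\xi_1,\ldots,\xi_d$ are linearly independent over the rationals, and let $e_1$ be the first unit vector. Define
\begin{align*}
\mathcal L_t=h(t\Z\times\Z^{d-1}),\qquad X_t=\{jh\xi:0\leq j<(m+1)t\}.
\end{align*}
The set $X_t+\mathcal L_t$ is separated and has density $(m+1)h^{-d}\leq D$. The frequencies $(a+\tau e_1/t)/h$ with $(a,\tau)\in\mathcal A\times[t]$ lie in the dual of $\mathcal L_t$. Evaluating their exponentials on $X_t$ gives a matrix $A_t$ of the form~\eqref{eq:vandermonde}, with $\beta=\e(\xi_1/t)$. A trigonometric polynomial with coefficient matrix $S$ takes the values $A_tSA_{t'}^\dag$ on $X_t\times X_{t'}$.

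Choose levels $t_1>mn$ and $t_{i+1}>(m+1)nt_i$. By Lemma~\ref{lem:transfer}, every $A_{t_i}$ is balanced, and $(A_{t_i},A_{t_j})$ is injective for $i\neq j$. By Lemma~\ref{lem:fiber}, any two different sets $X_{t_i}+\mathcal L_{t_i}$ form a stable pair for the union of the cells, which contains $\Sigma_{3/h}$. Lemma~\ref{lem:glue} with $\eta=1/h$ now gives $n_T(\Sigma_{1/h})\leq DT^d$ for large $T$. By Lemma~\ref{lem:finite}(ii), $D\geq D_*(\Sigma)$.

\emph{Lower bounds.} Let $D>D_*(\Sigma)$. By Lemma~\ref{lem:finite}(i), for small $\delta$ and large $T$ some set $X$ with at most $DT^d$ points identifies $\cP_T(\Sigma_\delta)$. This space has dimension at least $|\Sigma|T^{2d}$, so $D^2\geq|\Sigma|$.

If the section of $\Sigma$ at $\omega$ has volume $w$, choose a grid frequency $\omega_0$ within $1/T$ of $\omega$. The members of $\cP_T(\Sigma_\delta)$ of the form $\e(\omega_0\cdot x)f(x')$ span at least $wT^d$ dimensions, and they vanish on $X\times X$ when $f$ vanishes on $X$. Hence $D\geq w$.

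For part~(ii), take $\delta$ so small that the $\delta$-neighborhoods of $A_1$ and $A_2$ are disjoint. If $D<|A_1|+|A_2|$, there are $T$-periodic trigonometric polynomials $f_1,f_2$, not both zero, with frequencies in these neighborhoods and with $f_1=f_2$ on $X$. Then $f_1(x)\overline{f_1(x')}-f_2(x)\overline{f_2(x')}$ is a nonzero member of $\cP_T(\Sigma_\delta)$ that vanishes on $X\times X$, a contradiction.
\end{proof}

\section{Random Locations}\label{app:random}
The probabilistic input is one inequality. If $P$ is a nonzero Laurent polynomial with integer coefficients, evaluated at independent uniform points of the unit circle, then
\begin{align}\label{eq:mahler}
\E\log|P|\geq0.
\end{align}
Indeed, by Jensen's formula the expectation does not increase when $P$ is replaced by its leading coefficient in one variable. Repeating this step ends at a nonzero integer.

\begin{lemma}\label{lem:condition}
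Let $\Sigma$ be compact with nonempty interior, and let $\eta>0$. Let $X$ consist of a fixed number, at least $n_T(\Sigma_\eta)$, of independent uniform points in $Q$. Let $X'$ be either $X$ or an independent set of the same kind. Let $\kappa_T\geq1$ be the smallest constant with
\begin{align*}
\lVert H\rVert_\infty\leq\kappa_T\max_{X\times X'}|H|\qquad\text{for all }H\in\cP_T(\Sigma).
\end{align*}
Then $\E\log\kappa_T\leq CT^{2d/(2d+1)}\log T$ for large $T$.
\end{lemma}

\begin{proof}
Let $N$ and $\alpha$ refer to $\cP_T(\Sigma_\eta)$ as in Appendix~\ref{app:periodic}. The matrix with rows $\alpha(z)$, $z\in X\times X'$, has rank $N$ for some position of the points. So it has an $N\times N$ submatrix $A$ whose determinant does not vanish identically. The entries of $A$ are monomials in the variables $\e(u/T)$, where $u$ runs through the coordinates of the points. Hence $\E\log|\det A|\geq0$ by~\eqref{eq:mahler}. In particular, $\kappa_T$ is almost surely finite.

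Choose $H\in\cP_T(\Sigma)$ with $\lVert H\rVert_\infty=1$ and $\max_{X\times X'}|H|=1/\kappa_T$. By Bernstein's inequality, $|H|\geq1/2$ on a cube $U\subset\R^{2d}$ whose side $c\leq1$ does not depend on $T$. Put $p=\lceil T^{2d/(2d+1)}\rceil$, which is at most $\eta T$ for large $T$. Let $P$ be any trigonometric polynomial with spectrum in $T^{-1}[p]^{2d}$.

In each coordinate, take $p$ points in $U$ with spacing $c/p$. Their images under $u\mapsto\e(u/T)$ are at least $c/(pT)$ apart. Lagrange interpolation in each variable therefore gives $\lVert P\rVert_\infty\leq T^{Cp}\sup_U|P|$. The product $HP$ lies in $\cP_T(\Sigma_\eta)$, and its coefficient vector $v$ satisfies
\begin{align*}
\lVert v\rVert_2\geq\frac{\lVert HP\rVert_\infty}{\sqrt N}\geq\frac{\lVert P\rVert_\infty}{2\sqrt N\,T^{Cp}},\qquad\lVert Av\rVert_2\leq\frac{\sqrt N\,\lVert P\rVert_\infty}{\kappa_T}.
\end{align*}
These vectors $v$ form a space of dimension $p^{2d}$. Thus $p^{2d}$ singular values of $A$ are at most $2NT^{Cp}/\kappa_T$, and all singular values are at most $N$. It follows that
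\begin{align*}
\log|\det A|\leq N\log N+p^{2d}\log\bigl(2T^{Cp}/\kappa_T\bigr).
\end{align*}
Taking expectations and using $Np^{-2d}\leq Cp$ proves the lemma.
\end{proof}

We also record the properties of the window~\eqref{eq:window}. Its spectrum lies in $[-\eta,\eta]^{2d}$. For large $T$ we have $|g_T|\leq1$, $\lVert g_T\rVert_2\leq T^d$, and $g_T\geq1/2$ on $\cX\times\cX$. Its $i$th factor is at most $(T/(2\pi|z_i|))^q$ in modulus. For $z\in Q\times Q$ and $\ell\in\Z^{2d}$ with $\ell_i\neq0$, the $i$th factor at $z+T\ell$ is therefore at most $(\pi|\ell_i|)^{-q}$.

Now let $F$ be bounded with spectrum in a compact set $\Sigma$. By Poisson summation, its windowed periodization satisfies
\begin{align}\label{eq:periodize}
H\coloneqq\sum_{\ell\in\Z^{2d}}(Fg_T)(\cdot+T\ell)\in\cP_T(\Sigma_\eta),\qquad\sup_{Q\times Q}|H-Fg_T|\leq Ce^{-\eta T}\lVert F\rVert_\infty.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:alias}]
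\emph{(i)} First fix $\Sigma$ and choose $D_*(\Sigma)<D'<D$. By Lemma~\ref{lem:finite}(i), there is $\eta>0$ with $n_T(\Sigma_{2\eta})\leq D'T^d$ for large $T$. With probability tending to one, $X=\Lambda\cap Q$ has at least $D'T^d$ points. Given their number, these points are independent and uniform. Lemma~\ref{lem:condition} for $\Sigma_\eta$ and Markov's inequality show that $\log\kappa_T=o(T)$ in probability. Hence $\kappa_Te^{-\eta T}\to0$ almost surely along a deterministic sequence of periods.

Let $F$ be bounded with spectrum in $\Sigma$ and vanish on $\Lambda\times\Lambda$. By~\eqref{eq:periodize}, $|H|\leq Ce^{-\eta T}\lVert F\rVert_\infty$ on $X\times X$. The definition of $\kappa_T$ and a second use of~\eqref{eq:periodize} give
\begin{align*}
\sup_{\cX\times\cX}|F|\leq C\kappa_Te^{-\eta T}\lVert F\rVert_\infty.
\end{align*}
Thus $F$ vanishes on $\cX\times\cX$, and by analyticity it vanishes everywhere. This applies to the difference of two kernels.

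By the definition of $D_*$, every compact $\Sigma$ with $D_*(\Sigma)<D$ lies in a finite union of closed rational cubes whose critical density is also below $D$. There are countably many such unions, so one event of probability one serves for all $\Sigma$.

\emph{(ii)} Split $\Lambda$ into independent Poisson processes $\Lambda_1,\Lambda_2$ of intensity $D/2$. Let $\Sigma'\subset\Sigma$ be compact and symmetric. Then $D_*(\Sigma')<D/2$ by Theorem~\ref{thm:density}. The proof of part~(i), with the independent case of Lemma~\ref{lem:condition}, shows that almost surely no nonzero member of $\PW(\Sigma')$ vanishes on $\Lambda_1\times\Lambda_2$.

Since $|\Sigma|<\infty$, evaluation at $z$ is represented by a vector $\phi_z\in\PW(\Sigma)$. Let $P$ be the orthogonal projection onto the members of $\PW(\Sigma)$ that vanish on $\Lambda_1\times\Lambda_2$, and let $\Pi$ be the projection onto $\PW(\Sigma\setminus\Sigma')$. Almost surely, $\Pi$ is injective on the range of $P$. The partial isometry $U$ in the polar decomposition of $\Pi P$ therefore satisfies $U^\dag U=P$ and $UU^\dag\leq\Pi$.

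The operator $U$ is the strong limit of $\Pi P(P\Pi P+\epsilon)^{-1/2}$ as $\epsilon\to0$. It depends measurably on $\Lambda_1\times\Lambda_2$ and is equivariant under translations of $\R^{2d}$. The law of $\Lambda_1\times\Lambda_2$ is invariant under these translations, so $\E|\langle U\phi_z,\phi_\zeta\rangle|^2$ depends only on $z-\zeta$. Integrating it over $\zeta$ and over $z$ gives the same value, and hence
\begin{align*}
\E\lVert P\phi_z\rVert_2^2=\E\lVert U\phi_z\rVert_2^2=\E\lVert U^\dag\phi_\zeta\rVert_2^2\leq\lVert\Pi\phi_\zeta\rVert_2^2=|\Sigma\setminus\Sigma'|.
\end{align*}
The right side can be made arbitrarily small. Thus $P\phi_z=0$ almost surely for all rational $z$, which implies $P=0$.
\end{proof}

\section{Risk Analysis}\label{app:risk}
Both lower bounds use the following reduction. It turns an approximate alias into two valid kernels by means of the two-frequency features of \citet{ton}.

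\begin{lemma}\label{lem:twopoint}
Let $\Sigma$ be a pattern and $\delta>0$. There is $c>0$ such that $\cR_J\geq c\sup_{\cX\times\cX}|F|$ for every $F\in\PW(\Sigma_\delta)$ with $\lVert F\rVert_2\leq1$ and $\sum_{\Lambda\times\Lambda}|F|^2\leq1/J$.
\end{lemma}

\begin{proof}
Let $z$ maximize $|F|$ on $\cX\times\cX$, and write $F^\dag(x,x')=\overline{F(x',x)}$. After replacing $F$ by $\mathrm{i}F$ if necessary, $|F(z)+F^\dag(z)|\geq|F(z)|$. Write the spectral density of $F$ as $s=\theta|s|$ with $|\theta|=1$, and note that $\lVert s\rVert_1\leq|\Sigma_\delta|^{1/2}$. With $b=\min\{|\Sigma_\delta|^{-1/2}/4,\ \sigma^2/8\}$, define
\begin{align*}
k_\pm(x,x')=b\iint\varphi_\pm(x)\overline{\varphi_\pm(x')}\,|s|\,\mathrm{d}\omega\,\mathrm{d}\omega',\qquad\varphi_\pm(x)=\e(\omega\cdot x)\pm\bar\theta\,\e(\omega'\cdot x).
\end{align*}
These kernels are positive semi-definite and harmonizable, with variance at most one. Their spectra lie in $\Sigma_\delta$, because $\Sigma_\delta$ is again a pattern. Moreover, $k_+-k_-=2b(F+F^\dag)$.

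For circular Gaussian vectors with covariances $A,B\succeq\sigma^2I$, the sum of the two Kullback--Leibler divergences is
\begin{align*}
\operatorname{tr}\bigl(A^{-1}(A-B)B^{-1}(A-B)\bigr)\leq\sigma^{-4}\lVert A-B\rVert_{\mathrm F}^2.
\end{align*}
On every finite subset of $\Lambda$, the divergence between the laws of the $J$ realizations under $k_+$ and $k_-$ is therefore at most $16b^2\sigma^{-4}\leq1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$, and this bound passes to the whole of $\Lambda$. Le Cam's two-point bound gives $\cR_J\geq\frac14|k_+(z)-k_-(z)|\geq\frac b2|F(z)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
\emph{(i)} Choose $D_*(\Sigma)<D'<D$, and let $\delta$ be so small that $n_T(\Sigma_{3\delta})\leq D'T^d$ for large $T$. Recall that $T=\delta^{-1}\log J$. As in the proof of Theorem~\ref{thm:alias}, Lemma~\ref{lem:condition} for $\Sigma_{2\delta}$ gives $\kappa_T=J^{o(1)}$. Also, $\#X\leq2DT^d$ with probability tending to one.

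Let $\tau=|\mu|(\R^{2d}\setminus\Sigma_\delta)$, and let $F$ be given by~\eqref{eq:harmonizable} with $\mu$ restricted to $\Sigma_\delta$. Then $\lVert k-F\rVert_\infty\leq\tau$ and $\lVert F\rVert_\infty\leq1+\tau$. By~\eqref{eq:periodize}, there is $H\in\cP_T(\Sigma_{2\delta})$ with $|H-kg_T|\leq C(\tau+1/J)$ on $Q\times Q$. Each entry of $\widehat K$ is unbiased and has variance $\mathcal O(1/J)$. Least squares is an orthogonal projection in $\ell^2(X\times X)$, so
\begin{align*}
\E\bigl[\lVert\widehat H-H\rVert_\infty\bigm|\Lambda\bigr]\leq\kappa_T\,\E\bigl[\lVert g_T\widehat K-H\rVert_{\ell^2(X\times X)}\bigm|\Lambda\bigr]\leq C\kappa_T\,\#X\,(J^{-1/2}+\tau).
\end{align*}
Since $g_T\geq1/2$ on $\cX\times\cX$, the error bound follows.

For the matching lower bound, fix a nonzero Schwartz function $F_0\in\PW(\Sigma_\delta)$. It does not vanish identically on $\cX\times\cX$, and $\sum_{\Lambda\times\Lambda}|F_0|^2$ is almost surely finite. For large $J$, apply Lemma~\ref{lem:twopoint} to $F_0/(\sqrt J\log J)$.

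\emph{(ii)} The zero estimator gives $\cR_J\leq1$. For the lower bound, choose $D<D'<D_*(\Sigma)$ and put $\eta=\delta/4$ and $T=\eta^{-1}\log J$. With probability tending to one, $X=\Lambda\cap Q$ has at most $D'T^d$ points. We condition on their number. By Lemma~\ref{lem:finite}(ii), no position of these points identifies $\cP_T(\Sigma_\eta)$. Let $N$, $\alpha$, $r$, and $\rho$ refer to $\cP_T(\Sigma_{2\eta})$ as in~\eqref{eq:rho}. Then $r\geq c_0N$ by Lemma~\ref{lem:many}. We must show that one of these aliases is visible on $\cX\times\cX$.

\emph{Step 1: a typical point.} The vectors $\alpha(z)$, $z\in X\times X$, have their maximal rank for almost every $X$. So $r$ is almost surely constant, and a fixed choice of $N-r$ index pairs almost surely gives a basis of their span. Complete these rows to a square matrix $A$ by adding $\alpha(z_1),\ldots,\alpha(z_r)$, where the $z_j$ are new independent uniform points of $Q\times Q$. The vectors $\alpha(z)$ span $\C^N$, so $\det A$ is a nonzero Laurent polynomial with integer coefficients. Gram--Schmidt orthogonalization gives
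\begin{align*}
|\det A|^2\leq N^N\prod_{j=1}^r\rho(z_j).
\end{align*}
By~\eqref{eq:mahler}, $\E\log(1/\rho(z_1))\leq(N/r)\log N\leq C\log T$.

\emph{Step 2: a nearby point.} The law of $X$ modulo $T\Z^d$ is translation invariant. Hence the nonnegative function $\E\log(1/\rho(x,x'))$ depends only on $x-x'$ modulo $T\Z^d$. By Step~1, its integral over this difference is at most $CT^d\log T$. Put $L=T^{(d+1)/(d+2)}$. Then some $u$ with $\lVert u\rVert_\infty\leq L$ satisfies
\begin{align*}
\E\log\frac1{\rho(u,0)}\leq C(T/L)^d\log T=o(L).
\end{align*}
With probability tending to one, $\rho(u,0)\geq e^{-2L}$. On this event, \eqref{eq:rho} yields a function $H\in\cP_T(\Sigma_{2\eta})$ that vanishes on $X\times X$, has a coefficient vector of norm $N^{-1/2}$, and satisfies $|H(u,0)|\geq e^{-L}$. In particular, $\lVert H\rVert_\infty\leq1$.

\emph{Step 3: the fixed domain.} Let $f(t)=H(tu,0)$. Bernstein's inequality gives $|f^{(p)}|\leq(C_1L)^p$ for all $p$, with $C_1\geq1$. Interpolate $f$ at the $p$ nodes $j/(pL)$, $0\leq j<p$, which correspond to points of $\cX\times\cX$. Lagrange's formula with remainder gives
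\begin{align*}
e^{-L}\leq|f(1)|\leq(pL)^p\sup_{\cX\times\cX}|H|+\frac{(C_1L)^p}{p!}.
\end{align*}
For $p=\lceil e^2C_1L\rceil$, the last term is at most $e^{-p}\leq e^{-L}/2$. Therefore
\begin{align}\label{eq:visible}
\sup_{\cX\times\cX}|H|\geq e^{-CL\log L}=e^{-o(T)}=J^{-o(1)}.
\end{align}

\emph{Step 4: the remaining locations.} Put $F=T^{-d}Hg_T$. Then $F\in\PW(\Sigma_\delta)$, $\lVert F\rVert_2\leq1$, and $\sup_{\cX\times\cX}|F|\geq J^{-o(1)}$. Since $H$ vanishes on $X\times X$,
\begin{align*}
\sum_{\Lambda\times\Lambda}|F|^2\leq T^{-2d}\sum_{z\in(\Lambda\times\Lambda)\setminus(Q\times Q)}g_T(z)^2.
\end{align*}
The unconditional expectation of the last sum is
\begin{align*}
D^2\int_{\R^{2d}\setminus(Q\times Q)}g_T(z)^2\,\mathrm{d}z+D\int_{\R^d\setminus Q}g_T(x,x)^2\,\mathrm{d}x\leq CT^{2d}e^{-2\eta T}=CT^{2d}J^{-2}.
\end{align*}
So $\sum_{\Lambda\times\Lambda}|F|^2\leq1/J$ with probability tending to one, and Lemma~\ref{lem:twopoint} gives $\cR_J\geq J^{-o(1)}$.
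\end{proof}

\begin{remark}\label{rem:real}
If $\Sigma=-\Sigma$, Theorem~\ref{thm:learning} also holds for real-valued processes and noise. The upper bound is unchanged. Lemma~\ref{lem:twopoint} holds for real symmetric $F$, with $\mathrm{Re}\,k_\pm$ in place of $k_\pm$, and $F_0$ can be chosen real and symmetric. In Step~3, split $H$ into real and imaginary parts, and split these into symmetric and antisymmetric parts. All four vanish on $X\times X$, and one of them, say $H_1$, still satisfies~\eqref{eq:visible}. If it is symmetric, use it in Step~4. Otherwise, $|H_1(x,x')|\leq C\lVert x-x'\rVert_\infty$ by Bernstein's inequality. For a suitable coordinate $i$, the symmetric function $H_1(x,x')\sin(2\pi(x_i-x_i')/T)$ then has supremum $J^{-o(1)}$ on $\cX\times\cX$ and spectrum in $\Sigma_{3\eta}$. Step~4 applies to this function.
\end{remark}

\end{document}
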